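# Support estimation for autoregressive processes with bounded innovations: minimax rates and the gain from dependence

Claude

*Autonomous unpublished manuscript*

## Abstract

We estimate, in Hausdorff distance, the support in $\mathbb R^d$, $d\ge2$, of a stationary process $X_t=F(X_{t-1})+\xi_t$, where $F$ is an unknown $\rho$-contraction. The innovations are i.i.d. Their unknown density has a compact support with the rolling ball properties, and it is bounded below by a small multiple of the $\alpha$-th power of the distance to the boundary.

When $F$ has Hölder smoothness $s>1$, the minimax risk has the exact order $\delta_n^s$, where
$$\delta_n=\sqrt{\ln n}\,\exp\Big(-\sqrt{2\ln(1/\rho)\ln n/\kappa_s}\Big),\qquad \kappa_s=1+\alpha+\frac{d-1}{\min(s,2)}.$$
For $s\ge 2$, the minimax risk from $n$ independent draws of the same marginal law is $\delta_n$, up to logarithmic factors. A trajectory of length $n$ is then worth $n^{s^2+o(1)}$ independent observations.

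If the derivatives of $F$ of order $k$ are bounded by $L\exp(k^p)$, with $p>1$, the minimax rate is polynomial if and only if $p\le2$. For uniformly causal and invertible vector ARMA processes of bounded order with the same innovations, it is $(\ln n/n)^{2/(d+1+2\alpha)}$.

**Keywords:** set estimation, weak dependence, nonlinear autoregression, ARMA process, $R$-convex hull, minimax rate

## 1. Introduction

The home range of an animal can be modelled as the support $S$ of its position, to be recovered from successive locations. Since [7], such data have often been described by autoregressions, in which each step combines a pull towards a centre with a random displacement. We consider the model
$$X_t=F(X_{t-1})+\xi_t,\tag{1}$$
where $F$ is a contraction and the $\xi_t$ are i.i.d. and bounded. In control theory, $S$ is known as the minimal invariant set of the disturbed system [15].

For independent data, the reference estimator of a smooth support is the $R$-convex hull of the sample [19]. When the density decreases like the $\alpha$-th power of the distance to the boundary, as in [9], its rate is $(\ln n/n)^{2/(d+1+2\alpha)}$. Dependent data were treated in [4] for reflected Brownian motion and in [12] for stationary sequences.

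The closest work is that of Aaron, Doukhan and Reboul [1]. Under strong mixing or $\theta$-weak dependence with exponential decay, they obtain the rate $(\ln^2n/n)^{2/(d+1+2\alpha)}$ for the $R$-convex hull. They give ARMA and linear processes as examples of their dependence conditions, and they ask about minimax rates.

In [1] the power lower bound is imposed on the *marginal* density. We show that it cannot hold in (1) when $F$ has a Lipschitz inverse and the innovations have a bounded density with regular support. The $R$-convex hull is then slower than every power of $n$. The reason is that $X_t$ comes close to $\partial S$ only after a long run of extreme innovations.

We therefore impose the assumptions of [1] on the *innovations*, and determine how well $S$ can be estimated. The table gives the main results, with $\kappa=(d+1+2\alpha)/2$ and $\delta_n$ as in the abstract. The classes are defined in Sections 2.2 and 4.1.

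| Data | Dynamics | Minimax risk |
|---|---|---|
| independent draws of the marginal law | contraction of smoothness $s\ge2$, or even $F(x)=\rho x$ known | $\delta_n$, up to a factor $(\ln n)^{3/2}$ |
| one trajectory | unknown contraction of smoothness $s>1$ | $\asymp\delta_n^s$ |
| one trajectory | unknown uniformly causal and invertible ARMA filter of bounded order | $\asymp(\ln n/n)^{1/\kappa}$ |

In these models dependence is thus a source of information: consecutive observations reveal the dynamics, and the dynamics locate parts of $S$ that were never visited. We do not know of earlier minimax rates for the support of such processes.

Several ingredients have precedents. In dimension one, the thinness of the marginal law at its endpoint was studied in [6] for moving averages, and tails of order $\exp(-c\ln^2t)$ appear in [16] for random diffeomorphisms. Fitting a linear autoregression through its extreme residuals goes back at least to [5], and it is close to set-membership identification [17]. We also use the collage argument of [3] and the norming-set argument of [11].

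Section 2 gives the framework and two estimates on the marginal law. Section 3 treats nonlinear autoregressions and Section 4 treats ARMA processes. Section 5 contains the proofs, and Section 6 lists open questions. Three lemmas on independent samples are proved in Appendix A.

## 2. General framework

### 2.1. Notation

- Throughout, $d\ge2$. The Euclidean norm is $|\cdot|$, $B(x,r)$ is a closed ball, $B=B(0,1)$, and $e$ is the last vector of the canonical basis.
- For a compact set $E$, $|E|_d$ is its volume and $h_E(u)=\max_{x\in E}u\cdot x$. The volume of $B$ is $\omega_d$.
- Sums of sets are Minkowski sums, $E\ominus tB=\{x:B(x,t)\subset E\}$, and $d_H$ is the Hausdorff distance.
- The $R$-convex hull $C_R(E)$ is the complement of the union of the open balls of radius $R$ that miss $E$. It lies in the convex hull of $E$.
- We observe $X_1,\dots,X_n$ and write $\mathbb X_n=\{X_1,\dots,X_n\}$. The size $n$ is always taken large enough.
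- The constants $c,C>0$, and those implicit in $\lesssim$ and $\asymp$, depend only on the parameters of the classes and on $R$. In Propositions 2 and 3 they may depend on the fixed model.

Kneser's inequality [14] implies that $t\mapsto t^{-d}|E+tB|_d$ is nonincreasing for compact $E$. Hence, if a compact set $E$ is a union of closed balls of radius $r$, then for $0<t<r$,
$$|E+tB|_d\le(1+t/r)^d|E|_d,\qquad |E\ominus tB|_d\ge(1-t/r)^d|E|_d.\tag{2}$$

### 2.2. Distributional and dependence conditions

Fix $\alpha\ge0$ and positive numbers $R_i,R_o,g_0,D$, together with a radius $0<R<R_o$.

**Definition 1.** A density $g$ belongs to $\mathcal M$ if its support $K$ is contained in $B(0,D)$ and the following hold.

- Each point of $\partial K$ lies on the boundary of a closed ball of radius $R_i$ contained in $K$, and on the boundary of an open ball of radius $R_o$ disjoint from $K$.
- $g(z)\ge g_0\,d(z,\partial K)^\alpha$ for all $z\in K$.

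Apart from the bound $D$, this is the class of [1, Definition 2]. The set $K$ is a union of closed balls of radius $R_i$. Indeed, if $z\in K$ is within $R_i$ of $\partial K$, tangency with the outside ball at a nearest boundary point puts $z$ in the inside ball at that point.

Let $g_*(z)=c_*(1-|z|^2)^\alpha\mathbf 1_B(z)$, normalized to be a density. For the lower bounds, $\mathcal M$ must contain $g_*$ and small modifications of it. We therefore assume throughout that
$$R_i\le\tfrac12,\qquad D\ge2,\qquad g_0\le c_*/2.$$
The upper bounds do not use this assumption.

Fix $\rho\in(0,1)$ and $L>0$, and put $\lambda=\ln(1/\rho)$.

**Definition 2.** Let $\mathcal L$ be the set of $\rho$-Lipschitz maps $F:\mathbb R^d\to\mathbb R^d$ with $|F(0)|\le1$.

- For $s>1$ and $k=\lceil s\rceil-1$, $\mathcal F_s$ consists of the $F\in\mathcal L$ of class $C^k$ with $\|D^jF\|_\infty\le L$ for $2\le j\le k$, and $\|D^kF(x)-D^kF(y)\|\le L|x-y|^{s-k}$ for all $x,y$.
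- For $p>1$, $\mathcal G_p$ consists of the smooth $F\in\mathcal L$ with $\|D^kF\|_\infty\le L\exp(k^p)$ for all $k\ge2$.

Note that $\mathcal G_p$ is contained in a class $\mathcal F_2$ with a larger constant.

Let $(\xi_t)_{t\in\mathbb Z}$ be i.i.d. with density $g\in\mathcal M$, and let $F\in\mathcal L$. Backward iteration gives the unique stationary solution of (1). We denote its marginal law by $\mu$ and the support of $\mu$ by $S$. This set is uniformly bounded, and independence of $X_{t-1}$ and $\xi_t$ gives
$$S=F(S)+K.\tag{3}$$
In particular, $S$ is a union of closed balls of radius $R_i$. The map $E\mapsto F(E)+K$ is a $\rho$-contraction for $d_H$, so (3) determines $S$ among nonempty compact sets [10].

Coupling with a chain restarted at time $0$ shows that the process is $\theta$-weakly dependent in the sense of [1], with $\theta(q)\le2\operatorname{diam}(S)\rho^q$.

The rates are expressed through
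$$\kappa_s=1+\alpha+\frac{d-1}{\min(s,2)},\qquad \kappa=\kappa_2,\qquad \delta_n(a)=\sqrt{\ln n}\,\exp\Big(-\sqrt{\frac{2\lambda\ln n}{a}}\Big).$$

### 2.3. Two key results under dependence

The first result plays the role of the avoidance inequality in [1, Section 2.3].

**Proposition 1.** *Let $s>1$. There is $C_1\ge1$ such that, with*
$$r_m=C_1m\rho^m,\qquad \pi_m=\exp\big(-\tfrac12\kappa_s\lambda m^2-C_1m\big),$$
*we have, for all $F\in\mathcal F_s$, $g\in\mathcal M$, $x,y\in S$ and integers $m\ge1$,*
$$\mathbb P\big(|X_m-x|\le r_m\mid X_0=y\big)\ge\pi_m.\tag{4}$$
*Consequently, for every Borel set $E$,*
$$\mathbb P\big(\nexists\, t\in[1,n-1]:\ X_t\in B(x,r_m),\ \xi_{t+1}\in E\big)\le\big(1-\pi_m\mathbb P(\xi_0\in E)\big)^{\lfloor\frac{n-1}{m+1}\rfloor}.\tag{5}$$

We call $F$ *nondegenerate* if it is a bijection of $\mathbb R^d$ with a Lipschitz inverse. Invertible linear maps are examples.

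**Proposition 2.** *Let $F\in\mathcal L$ be nondegenerate and let $g\in\mathcal M$ be bounded. For small $t>0$,*
$$\mu\{x:d(x,\partial S)\le t\}\le\exp(-c\ln^2t).\tag{6}$$
*Hence the marginal density is not bounded below on $S$ by a positive multiple of any power of $d(\cdot,\partial S)$. Moreover, with probability tending to one, every nonempty subset of the convex hull of $\mathbb X_n$ is at Hausdorff distance at least $\exp(-C\sqrt{\ln n})$ from $S$.*

## 3. Support estimation for nonlinear autoregressions

### 3.1. The estimator

For a compact set $E$, let
$$W(E)=\sum_{j=1}^d\Big(\max_{z\in E}z_j-\min_{z\in E}z_j\Big).$$
Given a class $\mathcal F\subset\mathcal L$, we proceed in three steps.

1. Choose $\widehat F\in\mathcal F$ that minimizes $G\mapsto W(\{X_{t+1}-G(X_t):1\le t<n\})$ up to $1/n$.
2. Let $\widehat K$ be the $R$-convex hull of the residuals $X_{t+1}-\widehat F(X_t)$.
3. Let $\widehat S_n$ be the nonempty compact solution of $\widehat S_n=\widehat F(\widehat S_n)+\widehat K$.

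For measurability, $\widehat F$ is the first suitable element of a sequence that is dense in $\mathcal F$ for locally uniform convergence. The procedure has no bandwidth and does not use $\alpha$, $g_0$ or $R_i$.

### 3.2. Main theoretical results

The minimax risk is
$$\mathcal R_n(\mathcal F)=\inf_{\widetilde S}\ \sup_{F\in\mathcal F,\ g\in\mathcal M}\mathbb E\,d_H\big(\widetilde S(X_1,\dots,X_n),S\big).$$
We write $\mathcal R^{\rm ind}_n(\mathcal F)$ for the same quantity when the data are $n$ independent draws from $\mu$.

**Theorem 1.** *For every $s>1$,*
$$\mathcal R_n(\mathcal F_s)\asymp\delta_n(\kappa_s)^s=(\ln n)^{s/2}\exp\Big(-s\sqrt{\frac{2\lambda\ln n}{\kappa_s}}\Big),$$
*and $\widehat S_n$ attains this rate. The minimax mean absolute error for the volume $|S|_d$ has the same order. Both lower bounds hold for one fixed, known innovation density.*

The next result describes what can be done without using the transitions.

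**Theorem 2.** *Let $F_\rho(x)=\rho x$.*

*(a) For $s>1$, $\mathbb E\,d_H(\mathbb X_n,S)\lesssim\delta_n(\kappa_s)$ uniformly over $\mathcal F_s\times\mathcal M$, both for a trajectory and for independent draws.*

*(b) For a trajectory of the model $(F_\rho,g_*)$, every estimator lying between $\mathbb X_n$ and its convex hull has risk of exact order $\delta_n(\kappa)$.*

*(c) For $s\ge2$,*
$$\frac{\delta_n(\kappa)}{(\ln n)^{3/2}}\lesssim\mathcal R_n^{\rm ind}(\{F_\rho\})\le\mathcal R_n^{\rm ind}(\mathcal F_s)\lesssim\delta_n(\kappa).$$

Let $s\ge2$. By Theorems 1 and 2, the number $N$ of independent draws needed to reach the risk $\mathcal R_n(\mathcal F_s)$ satisfies $\sqrt{\ln N}\sim s\sqrt{\ln n}$. That is,
$$N=n^{s^2+o(1)}.$$

No finite smoothness gives a polynomial rate. The following theorem locates the threshold in the scale $\mathcal G_p$.

**Theorem 3.** *(a) If $1<p<2$, then $\mathcal R_n(\mathcal G_p)=n^{-1/\kappa+o(1)}$.*

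*(b) If $p=2$, then $n^{-1/\kappa}\lesssim\mathcal R_n(\mathcal G_p)\lesssim n^{-c}$ for some $c>0$.*

*(c) If $p>2$, the rate is slower than every power of $n$, and*
$$\ln\mathcal R_n(\mathcal G_p)\sim-(p-1)\Big(\frac{2\lambda\ln n}{p^2\kappa}\Big)^{\frac p{2p-2}}.$$
*In each case $\widehat S_n$ achieves the upper bound.*

Under finite smoothness, the obstruction to polynomial rates is also present near every model covered by Proposition 2.

**Proposition 3.** *Let $F\in\mathcal L$ be nondegenerate, let $g\in\mathcal M$ be bounded, and let $k\ge1$ be an integer. There are smooth maps $H_n$, tending to zero uniformly with their first $k$ derivatives, such that every estimator has risk at least $\exp(-C\sqrt{\ln n})$ under one of the models $(F,g)$ and $(F+H_n,g)$. Here $C$ may depend on $k$.*

### 3.3. Main arguments for Theorems 1, 2 and 3

- **The unvisited region.** To end within $m\rho^m$ of a given point after $m$ steps, it suffices that the $t$-th innovation be accurate to order $\rho^t$ in the direction normal to $\partial K$. The tangential errors may be as large as $\rho^{t/\min(s,2)}$, because their linear contributions cancel with probability at least $e^{-Cm}$. The total cost is $\pi_m$, and solving $n\pi_m\approx1$ gives the scale $\delta_n(\kappa_s)$.
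- **Extrapolation.** Slightly above this scale, each ball contains observations followed by almost extreme innovations. Minimizing $W$ then makes $\widehat F-F$ almost constant on a net. Smoothness extends this to all of $S$, and (3) transfers the error to the support.
- **Lower bounds.** For a trajectory, we modify $F$ in the unvisited region. For independent draws, we shrink $K$ and compensate by matching moments. The change is then confined to high frequencies, which the marginal law damps.

## 4. Support estimation for ARMA processes

### 4.1. Distributional background

Fix an integer $N_0\ge1$. Let $\mathcal A$ be the set of pairs $(\Phi,\Theta)$ of real $d\times d$ matrix polynomials of degree at most $N_0$ such that:

- $\Phi(0)=\Theta(0)=I$, and the other coefficients have operator norm at most $L$;
- $\det\Phi(z)\det\Theta(z)\ne0$ for complex $|z|<1/\rho$.

No identifiability condition is imposed. Write $\Psi=\Phi^{-1}\Theta=\sum_k\Psi_kz^k$ and $\Pi=\Psi^{-1}=\sum_k\Pi_kz^k$. With innovation density $g\in\mathcal M$, the ARMA process and its support are
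$$X_t=\sum_{k\ge0}\Psi_k\xi_{t-k},\qquad S=\sum_{k\ge0}\Psi_kK.$$

For a candidate pair with inverse filter $\Pi'$, the residuals are $\sum_{k=0}^{t-1}\Pi'_kX_{t-k}$, for $n/2<t\le n$. As in Section 3.1, we choose $(\widehat\Phi,\widehat\Theta)\in\mathcal A$ to minimize $W$ of the residuals up to $1/n$. We let $\widehat K$ be the $R$-convex hull of its residuals, and set $\widehat S_n=\sum_k\widehat\Psi_k\widehat K$.

### 4.2. Main theoretical result

**Theorem 4.** *The minimax Hausdorff risk over $\mathcal A\times\mathcal M$ satisfies*
$$\mathcal R_n(\mathcal A)\asymp\Big(\frac{\ln n}{n}\Big)^{\frac2{d+1+2\alpha}},$$
*and $\widehat S_n$ attains this rate.*

This is the rate for estimating $K$ from the innovations themselves. If $L\ge\rho$, the class contains the model $F_\rho$. By Theorem 2(c), the same accuracy then requires at least $\exp\{(1+o(1))\ln^2n/(2\lambda\kappa)\}$ independent draws.

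### 4.3. Main arguments for Theorem 4

A wrong filter adds past innovations to the current one, and so widens the residuals. Since the filters are rational of bounded degree, a fixed number of lags carries most of the error. Every sign pattern on these lags occurs together with an almost extreme current innovation. The widening is therefore at least proportional to the error.

## 5. Detailed proofs

Put $m_n(a)=\sqrt{2\ln n/(a\lambda)}$, so that $\ln n=\frac12a\lambda m_n(a)^2$. Given constants $C$ and $A$, a large enough fixed integer $j$ ensures that
$$n\,e^{-a\lambda m^2/2-Cm}\ge e^{Am}\quad\text{for } m=\lfloor m_n(a)\rfloor-j,\tag{7}$$
$$n\,e^{-a\lambda m^2/2+Cm}\to0\quad\text{for } m=\lceil m_n(a)\rceil+j.\tag{8}$$
In both cases $m\rho^m\asymp\delta_n(a)$.

### 5.1. Proofs of Propositions 1 and 2

*Proof of Proposition 1.* Let $\sigma=\min(s,2)$. Then
$$|F(x+v)-F(x)-DF(x)v|\le L|v|^\sigma.$$
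By (3), there are $x_0,\dots,x_m=x$ in $S$ and $z_1,\dots,z_m$ in $K$ with $x_t=F(x_{t-1})+z_t$.

Apply Lemma A.1(a) to $z_t$ with $\tau=\rho^t$. It gives $z_t'$ with $|z_t'-z_t|\le R_i\rho^t$ and a symmetric convex body $Q_t\subset B(0,R_i\rho^{t/\sigma})$. The density $g$ dominates $c\rho^{\kappa_st}$ times the uniform density on $z'_t+Q_t$.

Let the $U_t$ be independent and uniform on $Q_t$. Define $Y_0=y$ and $Y_t=F(Y_{t-1})+z_t'+U_t$. The probability in (4) is at least
$$c^m\rho^{\kappa_sm(m+1)/2}\ \mathbb P(|Y_m-x|\le r_m).\tag{9}$$

The differences $\Delta_t=Y_t-x_t$ satisfy $|\Delta_t|\le\rho|\Delta_{t-1}|+C\rho^{t/\sigma}$. Since $\rho<\rho^{1/\sigma}$, it follows that $|\Delta_t|\le C\rho^{t/\sigma}$. With the deterministic matrices $A_t=DF(x_{t-1})$, whose norms are at most $\rho$, we obtain
$$|\Delta_t-A_t\Delta_{t-1}-U_t|\le L|\Delta_{t-1}|^\sigma+R_i\rho^t\le C\rho^t.$$
Therefore
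$$|\Delta_m-V|\le Cm\rho^m,\qquad\text{where } V=\sum_{t=1}^mA_m\cdots A_{t+1}U_t.$$

The function $w\mapsto\mathbb P(|V-w|\le\rho^m)$ is, up to a constant factor, a marginal of the indicator of a symmetric convex set. It is thus even, and it is log-concave by Prékopa's theorem [18]. So it is maximal at $0$. Its integral is $\omega_d\rho^{dm}$, and it vanishes outside a fixed ball because $|V|\le C$. Hence $\mathbb P(|V|\le\rho^m)\ge c\rho^{dm}$. With (9), this proves (4) for large $C_1$.

For (5), split the $n-1$ transitions into blocks of length $m+1$. Given the past, each block produces the required event with probability at least $\pi_m\mathbb P(\xi_0\in E)$. ∎

**Lemma 1.** *Let $\zeta_k\ge0$ be i.i.d. with $\mathbb P(\zeta_0\le t)\le Ct^a$ for all $t>0$, where $a>0$. For $\varrho\in(0,1)$ and $A>0$, there is $C'$ such that, for all integers $m\ge1$,*
$$\mathbb P\Big(\sum_{k\ge0}\varrho^k\zeta_k\le Am\varrho^m\Big)\le e^{C'm}\varrho^{am^2/2}.$$

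*Proof.* We have $\mathbb Ee^{-u\zeta_0}\le C\,\Gamma(a+1)u^{-a}$ for $u>0$. The exponential Markov inequality with parameter $\varrho^{-m}$ bounds the probability by $e^{Am}\prod_{k=0}^{m-1}C\,\Gamma(a+1)\varrho^{a(m-k)}$. ∎

*Proof of Proposition 2.* There is $\varrho\in(0,1)$ such that $F(B(x,t))\supset B(F(x),\varrho t)$ for all $x$ and $t$. Put $d_t=d(X_t,\partial S)$ and $\zeta_t=d(\xi_t,\partial K)$. By (3),
$$S\supset F\big(B(X_{t-1},d_{t-1})\big)+B(\xi_t,\zeta_t)\supset B(X_t,\varrho d_{t-1}+\zeta_t).$$
Thus $d_0\ge\sum_k\varrho^k\zeta_{-k}$. Since $g$ is bounded, (2) gives $\mathbb P(\zeta_0\le t)\le Ct$. Lemma 1 now yields (6).

The boundary layer of width $t$ contains a ball of radius $t/4$ in $S$ on which $d(\cdot,\partial S)\ge t/4$. A power lower bound on the marginal density would give this ball a mass polynomial in $t$, contradicting (6).

Finally, let $t_n=\exp(-C\sqrt{\ln n})$ with $C$ large. The layer of width $t_n$ has mass $o(1/n)$. When it contains no observation, $h_{\mathbb X_n}(e)\le h_S(e)-t_n$. This proves the last assertion. ∎

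### 5.2. A risk bound for the estimator

**Lemma 2.** *Let $\mathcal F\subset\mathcal F_s$ for some $s>1$. Let $k\ge1$ and $1\le m\le\ln n$ be integers with $\ell:=8k^2r_m\le R_i$. Assume that, on every ball of radius $\ell$, every element of $\mathcal F$ is uniformly within $\beta$ of a polynomial map of degree at most $k$. Then, for all $F\in\mathcal F$ and $g\in\mathcal M$, with probability at least $1-2/n$,*
$$d_H(\widehat S_n,S)\le C\Big\{\beta+\Big(\frac{m\ln n}{n\pi_m}\Big)^{1/\kappa}\Big\}.$$
*The same bound holds in expectation, and $C$ does not depend on $k$ or $m$.*

*Proof.* Put $\eta=A(m\ln n/(n\pi_m))^{1/\kappa}$, with $A$ large. Note that $\eta\ge1/n$. The sets $\widehat S_n$ and $S$ are uniformly bounded. We may therefore assume that $\eta+\beta$ is small, and it suffices to prove the bound in probability.

*Step 1: extreme innovations occur everywhere.* Let $a_j$ and $b_j$ be the minimum and maximum of $z_j$ on $K$. By Lemma A.1(b), each of the $2d$ sets $\{z_j\ge b_j-\eta\}$ and $\{z_j\le a_j+\eta\}$ has probability at least $c\eta^\kappa$.

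Apply (5) to these sets and to an $r_m$-net of $S$. The net can be chosen with at most $C\rho^{-dm}\le Cn^{\lambda d}$ points. For large $A$, the following holds with probability at least $1-1/n$: for every $x\in S$ and each of the $2d$ sets, some $X_t\in B(x,2r_m)$ with $t<n$ is followed by an innovation in that set.

*Step 2: $\widehat F-F$ is almost constant on $S$.* Put $H=\widehat F-F$, so that the residuals are $\xi_{t+1}-H(X_t)$. Let $\hat a_j$ and $\hat b_j$ be the extreme values of their $j$-th coordinates. Define
$$u_j=b_j-\hat b_j-\eta,\qquad v_j=a_j-\hat a_j+\eta,\qquad w_j=v_j-u_j,\qquad \bar H_j=\tfrac12(u_j+v_j).$$
Comparing $\widehat F$ with $F$ in the minimization gives
$$\sum_jw_j\le2d\eta+1/n.\tag{10}$$
By Step 1, each ball $B(x,2r_m)$, $x\in S$, contains an observation where $H_j\ge u_j$ and one where $H_j\le v_j$. By continuity, it contains a point where $|H_j-\bar H_j|\le(w_j)_+/2$.

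Let $B'\subset S$ be a ball of radius $\ell$. Choose a polynomial $P$ of degree at most $k$ that is within $2\beta$ of $H_j-\bar H_j$ on $B'$. Each point of $B'$ lies in a ball of radius $2r_m$ contained in $B'$. It is therefore within $4r_m$ of a point of $B'$ where $|P|\le(w_j)_+/2+2\beta$.

Kellogg's inequality [13] states that $\sup_{B'}|\nabla P|\le k^2\ell^{-1}\sup_{B'}|P|$. By the choice of $\ell$,
$$\sup_{B'}|P|\le\tfrac12(w_j)_++2\beta+\tfrac12\sup_{B'}|P|.$$
The balls $B'$ cover $S$, so
$$\sup_S|H_j-\bar H_j|\le(w_j)_++6\beta.\tag{11}$$
If $w_j<0$, evaluate (11) at an observation where $H_j\ge u_j=\bar H_j-w_j/2$. This gives $w_j\ge-12\beta$. Hence (10) implies $w_j\le C(\eta+\beta)$ for every $j$, and
$$\sup_S|\widehat F-F-\bar H|\le C(\eta+\beta).$$

*Step 3: the support.* After translation by $\bar H$, the residuals are within $C(\eta+\beta)$ of the innovations. By Lemma A.2, $d_H(\widehat K+\bar H,K)\le C(\eta+\beta)$ outside a further event of probability $1/n$. Comparing both $\widehat S_n$ and $S$ with $\widehat F(S)+\widehat K$ gives
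$$d_H(\widehat S_n,S)\le\rho\,d_H(\widehat S_n,S)+\sup_S|\widehat F-F-\bar H|+d_H(\widehat K+\bar H,K).$$
The result follows since $\rho<1$. ∎

### 5.3. Indistinguishable dynamics

We use Le Cam's two-point bound. If two laws of the data are at total variation distance $o(1)$, then the larger of the two risks of any estimator is at least $\frac12-o(1)$ times the distance between the two targets.

**Lemma 3.** *Fix $F\in\mathcal L$ and $g\in\mathcal M$, with marginal law $\mu$. Let $G_n$ be contractions such that $\|G_n-F\|_\infty\to0$ and $n\mu\{G_n\ne F\}\to0$. Then the laws of $(X_1,\dots,X_n)$ under $(F,g)$ and $(G_n,g)$ are at total variation distance $o(1)$.*

*Proof.* Drive the two stationary processes $X$ and $X'$ by the same innovations. Then
$$|F(X_0)-G_n(X_0')|=|X_1-X_1'|\le\|G_n-F\|_\infty/(1-\rho).$$
The marginal densities are $\mathbb Eg(\cdot-F(X_0))$ and $\mathbb Eg(\cdot-G_n(X'_0))$. Translation is continuous in $L^1$, so their $L^1$ distance tends to zero.

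Now couple $X_1$ and $X_1'$ maximally, and use common innovations afterwards. The two trajectories differ with probability at most $o(1)+n\mu\{G_n\ne F\}$. ∎

We next construct the least favourable models. Take $g(z)=g_*(z+e)$, so that $K=B(-e,1)$. If $s\ge2$, put $\psi=0$. If $1<s<2$, put
$$\varphi(y)=\int_0^{y_+}\min(v,1)^{s-1}dv,\qquad \psi(x)=\sum_{i<d}\big\{\varphi(x_d+x_i)+\varphi(x_d-x_i)\big\}.$$
Define
$$F_0(x)=\rho\big(x_d-c_0\psi(x)\big)e.$$
Here $0<c_0\le1/(4d)$ is so small that $F_0$ satisfies the derivative bounds of $\mathcal F_s$ with $L/2$ in place of $L$.

**Lemma 4.** *There is a sequence $\delta\asymp\delta_n(\kappa_s)$ with the following property. Let $b$ be a $C^1$ function with $0\le b'\le1/2$, equal to $0$ on $(-\infty,-\delta]$ and to $\gamma>0$ on $[-\delta/2,\infty)$. Put $F_1(x)=F_0(x)-\rho\,b(x_d)e$. Then $F_0,F_1\in\mathcal L$, and the two laws of the trajectory are at total variation distance $o(1)$. The supports satisfy*
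$$d_H(S_0,S_1)\ge\rho\gamma,\qquad |S_0|_d-|S_1|_d\ge\omega_{d-1}\rho\gamma.$$

*Proof.* Note that $\gamma\le\delta/4$.

*Lipschitz constants.* The last coordinate of the gradient of $x_d-c_0\psi(x)-b(x_d)$ is $1-v$, where $v=c_0\partial_d\psi+b'\in[0,1]$. The absolute values of the other coordinates add up to at most $c_0\partial_d\psi\le v$. The gradient thus has norm at most $1$. The same holds with $b=0$, so $F_0,F_1\in\mathcal L$.

*Supports.* Let $T_i=h_{S_i}(e)$. Since $h_K(e)=0$, equation (3) gives $T_i=\max_{S_i}e\cdot F_i$. Thus $T_0\le\rho T_0$, so $T_0\le0$. Since $0\in K$, the closed set $S_0$ is stable under $F_0$. It therefore contains the fixed point $0$, and $T_0=0$.

As $y-b(y)$ is nondecreasing, $T_1\le\rho(T_1-b(T_1))$. Either $T_1<-\delta/2$ or $b(T_1)=\gamma$. In both cases $T_1\le-\rho\gamma$, which proves the bound on $d_H$.

The set $S_0$ is connected, as a Hausdorff limit of connected iterates, and it contains $F_0(0)+K=K$. Hence $F_0(S_0)=[-A,0]e$ for some $A\ge2\rho$.

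On $S_0$ we have $x_d\le0$ and $|x_i|\le1$ for $i<d$, so $c_0\psi\le1/2$. If $x\in S_0$ and $F_1(x)\ne F_0(x)$, then $x_d>-\delta$ and so $F_1(x)\in[-2\rho,0]e$. It follows that $F_1(S_0)\subset F_0(S_0)$, and hence $S_1\subset S_0$. Therefore
$$S_1\subset[-A,-\rho\gamma]e+K,\qquad S_0=[-A,0]e+K.$$
This proves the volume bound.

*Mass of the modified region.* Under $F_0$, put $Y_t=-X_{t,d}\ge0$. Then
$$Y_t=\rho Y_{t-1}+\rho c_0\psi(X_{t-1})+|\xi_{t,d}|.$$
It follows that $Y_{-k}\le\rho^{-k}Y_0$ and
$$Y_0\ge\sum_{k\ge1}\rho^k\big\{|\xi_{-k,d}|+c_0\psi(X_{-k})\big\}.\tag{12}$$
On $K$ we have $|z|^2\le2|z_d|$ and $g(z)\le c_*(2|z_d|)^\alpha$.

If $s\ge2$, put $\zeta_t=|\xi_{t,d}|$. If $s<2$, put $N_t=\max_{i<d}|\xi_{t,i}|\le1$ and $\zeta_t=|\xi_{t,d}|+N_t^s$. In both cases $\mathbb P(\zeta_0\le t)\le Ct^{\kappa_s}$. We claim that
$$\sum_{k\ge1}\rho^k\zeta_{-k}\le CY_0.\tag{13}$$
For $s\ge2$ this is (12). For $s<2$, the first $d-1$ coordinates of $X_t$ are those of $\xi_t$, so $s\psi(X_t)\ge(N_t-Y_t)_+^s$. Hence
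$$N_t^s\le2s\psi(X_t)+2\min(1,Y_t)^s.$$
Splitting the following sum according to whether $\rho^k\ge Y_0$ gives two geometric series, and shows that
$$\sum_{k\ge1}\rho^k\min(1,\rho^{-k}Y_0)^s\le CY_0.$$
Together with (12), this proves (13).

Lemma 1 now gives $\mathbb P(Y_0\le m\rho^m)\le\exp(-\kappa_s\lambda m^2/2+Cm)$. Choose $m$ as in (8), with $a=\kappa_s$, and set $\delta=m\rho^m$. Under $F_0$, the set $\{F_1\ne F_0\}$ then has mass $o(1/n)$, and Lemma 3 applies. ∎

### 5.4. Proofs of Theorems 1 and 3 and of Proposition 3

Fix a nondecreasing smooth function $\chi$, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1/2,\infty)$, with $\|\chi^{(k)}\|_\infty\le C_2^k(k!)^2$ for $k\ge1$. A normalized primitive of $\exp(-1/(v(\frac12-v)))$ on $(0,\frac12)$ has these properties. We apply Lemma 4 with
$$b(y)=\gamma\chi(1+y/\delta).$$

*Proof of Theorem 1.* Apply Lemma 2 with $k=\lceil s\rceil-1$. Taylor's formula gives $\beta\le Cr_m^s$. Choose $m$ as in (7), with $a=\kappa_s$ and $A>s\lambda\kappa$. The second term of Lemma 2 is then at most $\rho^{sm}$. Thus the error is at most $\varepsilon_n:=C\delta_n(\kappa_s)^s$, both in expectation and with probability at least $1-2/n$.

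On the latter event, $S\subset\widehat S_n+\varepsilon_nB\subset S+2\varepsilon_nB$. By (2), the estimator $|\widehat S_n+\varepsilon_nB|_d$ of the volume has mean error $O(\varepsilon_n)$.

For the lower bounds, take $\gamma=c\delta^s$. Then $\|b^{(j)}\|_\infty\le Cc\,\delta^{s-j}$ for $j\le k+1$, and
$$|b^{(k)}(y)-b^{(k)}(y')|\le Cc\min\big(\delta^{s-k},\delta^{s-k-1}|y-y'|\big)\le Cc\,|y-y'|^{s-k}.$$
For small $c$, we have $b'\le1/2$ and $F_1\in\mathcal F_s$. Lemma 4 gives both lower bounds. ∎

*Proof of Theorem 3.* Let $p'=p/(p-1)$. For $\Lambda>0$,
$$\min_{x>0}(x^p-\Lambda x)=-(p-1)(\Lambda/p)^{p'},\quad\text{attained at } x=(\Lambda/p)^{1/(p-1)}.\tag{14}$$

Fix $u\in(0,1)$. Apply Lemma 2 with $s=2$, $m=\lfloor u\,m_n(\kappa)\rfloor$ and $k=\lceil(\lambda m/p)^{1/(p-1)}\rceil$. Then $\ln\ell=-\lambda m+O(\ln m)$, and Taylor's formula allows $\beta=Le^{k^p}\ell^k$. The risk of $\widehat S_n$ is therefore at most
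$$n^{-(1-u^2)/\kappa+o(1)}+\exp\Big\{-(1+o(1))(p-1)\big(u\lambda m_n(\kappa)/p\big)^{p'}\Big\}.$$
The estimator does not depend on $u$. If $p<2$, the second term is negligible and we let $u\downarrow0$. If $p=2$, we take $u=1/2$. If $p>2$, the first term is negligible and we let $u\uparrow1$. This proves the upper bounds.

The lower bounds in (a) and (b) follow from Lemma A.3, since $0\in\mathcal G_p$.

For (c), use Lemma 4 with $s=2$ and
$$\gamma=c\inf_{k\ge1}\frac{e^{k^p}\delta^k}{C_2^k(k!)^2}.$$
For small $c$, we have $b'\le1/2$ and $F_0,F_1\in\mathcal G_p$. For each $\epsilon>0$, $\ln(C_2^k(k!)^2)\le\epsilon k^p+C_\epsilon$ for all $k$. By (14),
$$\ln\gamma\ge-(1+o(1))(p-1)\big(\ln(1/\delta)/p\big)^{p'}.$$
Since $\ln(1/\delta)\sim\sqrt{2\lambda\ln n/\kappa}$, this matches the upper bound. ∎

*Proof of Proposition 3.* Let $x^*$ maximize $e\cdot F$ on $S$. As $F$ is an open map, $x^*\in\partial S$. Take $t_n$ from the proof of Proposition 2, and a smooth function $\vartheta$ supported in $B$ with $\vartheta(0)=1$. Put
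$$H_n(x)=t_n^{k+1}\vartheta\big((x-x^*)/t_n\big)e.$$
These maps tend to zero with their first $k$ derivatives. For large $n$, $F+H_n$ is a contraction, and Lemma 3 applies.

Let $S'$ be the new support and $\Delta=d_H(S,S')$. Some point of $S'$ is within $\Delta$ of $x^*$. By (3),
$$h_S(e)+\Delta\ge h_{S'}(e)\ge e\cdot(F+H_n)(x^*)-\Delta+h_K(e)=h_S(e)+t_n^{k+1}-\Delta.$$
Hence $\Delta\ge t_n^{k+1}/2$, and the two-point bound gives the result. ∎

### 5.5. Proof of Theorem 2

*(a)* Choose $m$ as in (7), with $a=\kappa_s$ and $A=1$. Apply (5) with $E=K$ to an $r_m$-net of $S$. This gives
$$\mathbb P\big(d_H(\mathbb X_n,S)>2r_m\big)\le C\rho^{-dm}\exp(-ce^m/m)=o(r_m).$$
For independent draws the same bound holds, because (4) implies $\mu(B(x,r_m))\ge\pi_m$.

*(b)* Here $S=B(0,1/(1-\rho))$ is convex, so (a) gives the upper bound. For the lower bound, note that
$$h_S(e)-e\cdot X_0=\sum_{k\ge0}\rho^k(1-e\cdot\xi_{-k}),\qquad \mathbb P(1-e\cdot\xi_0\le t)\le Ct^\kappa.$$
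By Lemma 1 and (8), $h_{\mathbb X_n}(e)\le h_S(e)-c\,\delta_n(\kappa)$ with probability tending to one.

*(c)* Only the first inequality remains. As in deconvolution lower bounds (see [8] for an endpoint), we hide a change of support in high frequencies.

Take $m=\lceil m_n(\kappa)\rceil+j$, with $j$ a large constant. Put
$$J=\lceil3\ln n\rceil,\qquad T=\rho^{-m},\qquad \ell=\frac{J}{9T},\qquad \varepsilon=\frac{c_1\ell}{J^2},$$
where $c_1\le1/8$ is small. Then $\ell\to0$ and $\varepsilon\asymp\delta_n(\kappa)(\ln n)^{-3/2}$.

*Step 1: a second innovation density.* Let $\nu$ be the law of $1-|\xi_0|$ under $g_*$. Its density is comparable to $y^\alpha$ on $[0,1/2]$. There is a polynomial $P$ of degree less than $J$ such that
$$\int_\varepsilon^\ell PQ\,d\nu=\int_0^\varepsilon Q\,d\nu\quad\text{for every polynomial $Q$ of degree less than $J$.}\tag{15}$$

Let $M=\sup_{[0,\ell]}|P|$. Markov's polynomial inequality gives $|P'|\le2J^2M/\ell$ on $[0,\ell]$. Thus $|P|\ge M/2$ on a subinterval of length $\ell/(4J^2)$, whose right half lies in $[\varepsilon,\ell]$. Taking $Q=P$ in (15), we get
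$$cM^2(\ell/J^2)^{1+\alpha}\le CM\varepsilon^{1+\alpha}.$$
So $M\le1/2$ when $c_1$ is small. With $y=1-|z|$, define
$$g_1(z)=g_*(z)\big\{\mathbf 1_{y\ge\varepsilon}+P(y)\mathbf 1_{\varepsilon\le y\le\ell}\big\}.$$
By (15) with $Q=1$, this is a density. Its support is $B(0,1-\varepsilon)$, on which $g_*/2\le g_1\le3g_*/2$. Hence $g_1\in\mathcal M$.

Let $f_*$ and $f_1$ be the corresponding marginal densities under $F_\rho$. Their supports are at distance $\varepsilon/(1-\rho)$. In the rest of this proof, hats denote characteristic functions. We have $\hat f_1(w)=\prod_{k\ge0}\hat g_1(\rho^kw)$, and likewise for $f_*$.

*Step 2: low frequencies.* Along each ray, expand $\exp(iw\cdot z)$ in the variable $y$. By (15), the terms of degree less than $J$ contribute nothing to $\hat g_1-\hat g_*$. Therefore
$$|\hat g_1(w)-\hat g_*(w)|\le\frac{2(\ell|w|)^J}{J!}\le2\Big(\frac{|w|}{3T}\Big)^J.$$
Summing over the factors of the products gives $|\hat f_1(w)-\hat f_*(w)|\le Cn^{-3}$ for $|w|\le T$.

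*Step 3: high frequencies.* The function $\hat g_*(w)$ is a constant multiple of $|w|^{-d/2-\alpha}$ times the Bessel function of order $d/2+\alpha$ at $|w|$ [20, Chapter IV]. Hence $|\hat g_*(w)|\le C|w|^{-\kappa}$. For $|w|\ge\rho T$, the first $m$ factors of the product give
$$|\hat f_*(w)|\le C^m\rho^{\kappa m(m-1)/2}=o(1/n),$$
by (8). With Step 2, both $\hat f_*$ and $\hat f_1$ are uniformly $o(1/n)$ on $\rho T\le|w|\le T$.

If $|w|>T$, choose $k\ge1$ such that $\rho^kw$ lies in this annulus. Then
$$|\hat f_1(w)|\le|\hat g_1(w)|\,|\hat f_1(\rho^kw)|\le o(1/n)\,|\hat g_1(w)|,$$
and likewise for $f_*$.

The densities $g_1$ and $g_*$ are bounded in $L^2$, and $T=n^{o(1)}$. Plancherel's identity yields
$$\|f_1-f_*\|_2\le CT^{d/2}n^{-3}+o(1/n)=o(1/n).$$
Both densities are supported in a fixed ball, so $\|f_1-f_*\|_1=o(1/n)$. Their $n$-fold products are thus at total variation distance $o(1)$, and the two-point bound gives the result. ∎

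### 5.6. Proof of Theorem 4

The lower bound is Lemma A.3, since $(I,I)\in\mathcal A$.

For the upper bound, let $|M|_1$ be the sum of the absolute values of the entries of a matrix $M$. For a power series, put $\|M\|=\sum_k|M_k|_1$. This norm is submultiplicative.

*Step 1: finitely many lags suffice.* Let $\varrho=\sqrt\rho$. Each of $\det\Phi$ and $\det\Theta$ is a product of at most $dN_0$ factors $1-az$ with $|a|\le\rho$. These determinants are therefore uniformly bounded away from zero on $|z|\le1/\varrho$. Cauchy's estimates give $|\Psi_k|_1+|\Pi_k|_1\le C\varrho^k$ on $\mathcal A$.

Write $\Delta=\widehat\Pi\Psi-I=\sum_{k\ge1}\Delta_kz^k$. For $n/2<t\le n$, the fitted residuals are
$$\hat\xi_t=\xi_t+\sum_{k\ge1}\Delta_k\xi_{t-k}+O(1/n).\tag{16}$$
The residuals of the true pair are $\xi_t+O(1/n)$. Hence
$$W(\{\hat\xi_t\})\le W(K)+C/n.\tag{17}$$

The product $(\det\widehat\Theta\det\Phi)\Delta$ is a polynomial of degree at most $2dN_0$ and of norm at most $C\|\Delta\|$. Dividing by the determinants and applying Cauchy's estimates gives
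$$|\Delta_k|_1\le C\varrho^k\|\Delta\|.$$
Put $a=R_i/(4\sqrt d)$. We can thus fix a deterministic integer $m$, independent of $n$, such that
$$(2a+2D)\sum_{k>m}|\Delta_k|_1\le a\|\Delta\|.\tag{18}$$

*Step 2: all sign patterns occur.* Choose $B(o,R_i)\subset K$. For $\varsigma\in\{-1,1\}^d$, the cube
$$E_\varsigma=\{o+z:\ a\le\varsigma_iz_i\le2a\text{ for all }i\}$$
lies in $B(o,R_i/2)$, so it has probability at least $c$.

Let $\eta=A(\ln n/n)^{1/\kappa}$, with $A$ large. Use Lemma A.1(b) and disjoint blocks of length $m+1$. With probability at least $1-1/n$, the following holds for every signed coordinate vector $u$ and all $\varsigma^1,\dots,\varsigma^m$: there is $t\in(n/2,n]$ such that
$$u\cdot\xi_t\ge h_K(u)-\eta,\qquad \xi_{t-k}\in E_{\varsigma^k}\quad(1\le k\le m).$$

*Step 3: conclusion.* For each $j$, let $u$ be the $j$-th basis vector and let $\varsigma^k$ be the signs of the $j$-th row of $\Delta_k$. Compare the $j$-th coordinate of (16) at the time given by Step 2 and at the time obtained by reversing all signs. Summing over $j$ gives
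$$W(\{\hat\xi_t\})\ge W(K)-2d\eta+2a\sum_{k\le m}|\Delta_k|_1-2D\sum_{k>m}|\Delta_k|_1-C/n.$$
With (17) and (18), this yields $\|\Delta\|\le C\eta$.

By (16), $|\hat\xi_t-\xi_t|\le C\eta$. Lemma A.2 then gives $d_H(\widehat K,K)\le C\eta$, outside a further event of probability $1/n$. Since $\Psi-\widehat\Psi=\widehat\Psi\Delta$,
$$d_H(\widehat S_n,S)\le\|\widehat\Psi\|\,d_H(\widehat K,K)+D\|\widehat\Psi-\Psi\|\le C\eta.$$
The loss is uniformly bounded, so the same order holds in expectation. ∎

## 6. Conclusion and perspectives

For contracting autoregressions with regular bounded innovations, the accuracy of support estimation is governed by how far the dynamics can be extrapolated into the unvisited boundary region. Smoothness $s\ge2$ raises the independent-sample rate to the power $s$, up to logarithms. For the ARMA class, the rate is the one that would be obtained by observing the innovations.

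Our estimators use the class of dynamics and a radius $R<R_o$; we have not studied adaptation or computation. We have not determined the exponent for $\mathcal G_2$, nor the logarithmic factor in Theorem 2(c).

Two further problems seem natural. One is whether a trajectory with its time labels removed is as uninformative as an independent sample. The other is the minimax rate for linear processes with polynomially decaying coefficients, which corresponds to the second dependence regime of [1].

## Appendix A. Some bounds for independent innovations

These lemmas adapt standard arguments. Lemma A.1(c) corresponds to [1, Proposition 8], Lemma A.2 is a perturbed form of the argument in [19], and the dented balls of Lemma A.3 follow [2].

**Lemma A.1.** *Let $g\in\mathcal M$.*

*(a) Let $s>1$, $\sigma=\min(s,2)$, $z\in K$ and $0<\tau\le1$. There are a point $z'$ with $|z'-z|\le R_i\tau$ and a convex body $Q=-Q\subset B(0,R_i\tau^{1/\sigma})$ such that $g\ge c\tau^{\kappa_s}/|Q|_d$ on $z'+Q$.*

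*(b) For small $\eta>0$ and $|u|=1$, $\mathbb P(u\cdot\xi_0\ge h_K(u)-\eta)\ge c\eta^\kappa$.*

*(c) For small $\eta>0$, $R/2\le R'\le R$ and $d(O,K)\le R'-\eta$, we have $\mathbb P(\xi_0\in B(O,R'))\ge c\eta^\kappa$.*

*Proof.* (a) Choose $B(o,R_i)\subset K$ containing $z$. Write $z=o+tu$ with $|u|=1$ and $0\le t\le R_i$. Put $z'=o+(1-\tau)tu$ and
$$Q=\big\{v:\ |v\cdot u|\le R_i\tau/4,\ \ |v-(v\cdot u)u|\le R_i\tau^{1/\sigma}/4\big\}.$$
For $v\in Q$,
$$|z'+v-o|^2\le R_i^2\big\{(1-3\tau/4)^2+\tau/16\big\}\le R_i^2(1-\tau/4)^2.$$
Hence $g\ge g_0(R_i\tau/4)^\alpha$ on $z'+Q$. Since $|Q|_d=c\tau^{1+(d-1)/\sigma}$, (a) follows.

For (b) and (c), use this construction with $\sigma=2$ and $\tau=c'\eta$, where $c'$ is small. It suffices to show that $z'+Q$ lies in the set considered.

(b) Let $z$ maximize $u\cdot z$ on $K$. Then $z=o+R_iu$, and $u\cdot x\ge h_K(u)-2R_i\tau$ on $z'+Q$.

(c) Let $z$ be a nearest point of $K$ to $O$. If $z=O$, then $z'+Q\subset B(O,2R_i\sqrt\tau)\subset B(O,R')$. Otherwise $z=o+R_iu$ and $O=z+d(O,K)u$. The squared distance from $O$ to a point of $z'+Q$ is then at most
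$$(R'-\eta+2R_i\tau)^2+R_i^2\tau\le R'^2.\qquad∎$$

**Lemma A.2.** *There are constants $A,\eta_0>0$ with the following property. Let $E$ consist of at least $n/3$ independent draws from $g\in\mathcal M$, and let $A(\ln n/n)^{1/\kappa}\le\eta\le\eta_0$. With probability at least $1-1/n$, every compact $E'$ with $d_H(E',E)\le\eta$ satisfies $d_H(C_R(E'),K)\le5\eta$.*

*Proof.* Suppose that $d(x,K)>\eta$. If $d(x,K)\ge R_o$, put $O=x$. Otherwise let $y$ be a nearest point of $K$ to $x$, and let $O$ be the centre of the outside ball at $y$. Tangency with the inside ball at $y$ shows that $x\in[y,O]$.

In both cases, the open ball with centre $O$ and radius $R_o-\eta\ge R$ contains $x$ and misses $E'$. Thus $C_R(E')\subset K+\eta B$.

For the other direction, take an $\eta$-net of $K+RB$ with at most $C\eta^{-d}$ points. By Lemma A.1(c) and a union bound, with probability at least $1-1/n$, the set $E$ meets $B(O',R-3\eta)$ for every net point $O'$ with $d(O',K)\le R-4\eta$.

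Let $x\in K\ominus5\eta B$ and $|O-x|<R$. Then $d(O,K)\le R-5\eta$. Using a net point within $\eta$ of $O$, we find a point of $E'$ in $B(O,R-\eta)$. Hence $x\in C_R(E')$. Finally, when $5\eta\le R_i$, every point of $K$ is within $5\eta$ of $K\ominus5\eta B$. ∎

**Lemma A.3.** *The minimax Hausdorff risk for estimating $K$ from $n$ independent draws of $g\in\mathcal M$ is at least $c(\ln n/n)^{1/\kappa}$.*

*Proof.* Let $\varepsilon=(c'\ln n/n)^{1/\kappa}$. Choose $M\ge c\varepsilon^{-(d-1)/2}$ unit vectors $u_j$ such that the caps $\{z\in B:u_j\cdot z>1-2\varepsilon\}$ are disjoint. Put
$$K_j=\big\{z\in\tfrac12B:\ u_j\cdot z\le\tfrac12-\varepsilon\big\}+\tfrac12B.$$
This convex set is a union of balls of radius $1/2$, and $d_H(K_j,B)\ge\varepsilon$. The normalized restriction $g_j$ of $g_*$ to $K_j$ belongs to $\mathcal M$.

Writing $z=z/2+z/2$ shows that $B\setminus K_j$ lies in the $j$-th cap. These sets are thus disjoint, and they have a common $g_*$-mass $q\le C\varepsilon^\kappa$. The likelihood ratio of $M^{-1}\sum_jg_j^{\otimes n}$ with respect to $g_*^{\otimes n}$ has second moment
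$$\frac{(1-q)^{-n}}M+\frac{M-1}{M}\,\frac{(1-2q)^n}{(1-q)^{2n}}\le1+\frac{n^{Cc'}}{M}.$$
For small $c'$, the right-hand side tends to $1$. The total variation distance between the mixture and $g_*^{\otimes n}$ therefore tends to zero. An estimator with error less than $\varepsilon/2$ would distinguish them, so the minimax risk is at least $c\varepsilon$. ∎
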